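# THE INVERSE PROBLEM FOR AGGREGATE DEMAND UNDER SEVERAL LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums of solutions of quasi-concave maximization problems in $\mathbb R^n$ under $m$ constraints $Ax=A\omega+c$, as functions of the matrix $A$. Every unique, locally bounded solution satisfies a linear system of partial differential equations that does not depend on the objective function. The system therefore survives aggregation. For $c=0$, we deduce that the Sonnenschein–Mantel–Debreu theorem holds in approximate form on the Grassmannian of arbitrage-free budget planes if and only if $\min(m,n-m)\le 2$. On convex coordinate domains of such planes, the system and Walras' law characterize the locally uniform limits of excess demands of finite economies with smooth, increasing, concave utilities. On the whole Grassmannian, their smooth solutions are exactly the mean excess demands of populations with quadratic utilities. When $\min(m,n-m)\ge3$, the first restriction beyond Walras' law appears at the eighth derivative.

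**Mathematics Subject Classification.** 49N45, 91B42, 91B50, 43A85.

*Keywords and phrases.* Inverse problem, multi-constraint maximization, aggregation, incomplete markets, Grassmannian, Cayley operator.

## 1. Introduction

Consider a population of consumers, each of whom solves a problem of the form

$$
(\mathcal P)\qquad \max_{x\in X} f(x),\qquad Ax=A\omega+c .
$$

The $m\times n$ matrix $A$ is common to all. The utility $f$, the consumption set $X$, the endowment $\omega$ and the income vector $c$ are individual. We ask which functions of $A$ are sums of solutions.

For one consumer, Aloqeili [3, 4] studied the inverse problem with right-hand sides $C(A)$ that are not homogeneous of degree one. His conditions are nonlinear generalizations of the Slutsky relations, and they are not preserved by sums. Our question is whether anything is preserved.

Suppose that $c=0$, the homogeneous case left aside in [4]. The excess demand $x-\omega$ then depends only on the budget plane $L=\ker A$, and it lies in $L$. This is Walras' law. For $m=1$, the theorem of Sonnenschein [21], Mantel [19] and Debreu [9] says that, on compact sets of positive prices, aggregate excess demand has no other property than continuity.

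For $m>1$, positive results are known for incomplete markets when the plane varies with prices and the asset structure is fixed [6, 12, 20]. Two papers let $L$ vary over the Grassmannian. Gottardi and Mas-Colell [13] showed that only Walras' law restricts the value and the first derivative at a point. Chiappori and Ekeland [7] stated a local decomposition theorem for analytic functions. After an objection by Zakalyukin, they restricted it to families of planes with at most $n$ parameters [8], whereas the Grassmannian has $m(n-m)$. To our knowledge, it has remained open whether a large economy obeys any further restriction.

We show that it does, precisely when $m\ge3$ and $n-m\ge3$. The restriction is the cube of Cayley's determinantal operator in the entries of $A$. Following [4], we divide the inverse problem into two parts.

- **Mathematical integration.** Find all linear restrictions on excess demand, without requiring utilities to be increasing. We do this on the whole Grassmannian and on convex coordinate domains (Thms. 3.1, 4.1 and 4.2).
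- **Economic integration.** Determine what is added by requiring finitely many consumers with smooth, increasing and concave utilities. On arbitrage-free planes, and up to closure, nothing is added (Thms. 5.1 and 5.2).

The necessary condition holds for all $c$. The converse statements concern $c=0$.

Our equations play the role that John's equations [17] play for the X-ray transform. Alesker and Bernstein [2] described a comparable obstruction for the cosine transform. The invariant spaces of functions on Grassmannians were classified by Howe and Lee [15]. The global half of Proposition A.3 is close to their description, although we prove it directly.

Section 2 sets up the model. Sections 3 and 4 treat mathematical integration, and Section 5 treats economic integration. Section 6 identifies the cases in which no restriction appears. Applications and remarks follow, and the longer proofs are in the appendix.

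## 2. Setting up the model

Fix $1\le m<n$ and put $k=n-m$, $r=\min(m,k)$. The matrix $A=(a^i_j)$ has rank $m$. Let $\mathcal G$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb R^n$, and let

$$
\mathcal G_+=\{L\in\mathcal G:\ L\cap\mathbb R^n_+=\{0\}\}
$$

be the open set of arbitrage-free planes. It contains $\ker A$ whenever $A$ has positive entries.

A function of $L$ is also regarded as a function of $A$, through $L=\ker A$. A *Walras field* on a subset of $\mathcal G$ is a continuous map $Z$ with $Z(L)\in L$. A *convex domain* is a set

$$
\{\ker((I,M)g):\ M\in\mathcal O\},
$$

where $g\in GL_n(\mathbb R)$ and $\mathcal O\subset\mathbb R^{m\times k}$ is open and convex. Every plane has arbitrarily small neighbourhoods of this kind. Convergence in $C^\infty$ means locally uniform convergence of all derivatives.

Let $\partial_A$ be the $m\times n$ matrix of operators $\partial/\partial a^i_j$. For $U\in\mathbb R^{m\times3}$ and $W\in\mathbb R^{n\times3}$, put $\Omega_{U,W}=\det(U^T\partial_AW)$.

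**Definition 2.1.** A locally integrable function $\phi$ on an open set of matrices *satisfies* $(\Omega)$ if

$$
\Omega_{U,W}^3\,\phi=0\qquad\text{for all }U,W \tag{$\Omega$}
$$

in the sense of distributions. A vector-valued function satisfies $(\Omega)$ if its components do.

Expanding in $U$ and $W$ turns $(\Omega)$ into a finite system of order nine with constant coefficients. It says in particular that the cube of every $3\times3$ minor of $\partial_A$ annihilates $\phi$. For smooth $\phi$ and a $3\times3$ matrix variable $T$,

$$
\Omega^3_{U,W}\phi(A)=\det(\partial_T)^3\,\phi(A+UTW^T)\big|_{T=0}. \tag{2.1}
$$

The system is invariant under invertible row and column operations on $A$. Hence the transformation $Z^g(L)=g^{-1}Z(gL)$, $g\in GL_n(\mathbb R)$, preserves both Walras' law and $(\Omega)$.

Our decompositions use two classes of consumers. In both, utility is written as a function of the net trade $z=x-\omega$.

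**Assumption 2.2.** The utility $f\in C^\infty(\mathbb R^n)$ satisfies:

1. all first partial derivatives of $f$ are positive;
2. $D^2f$ is negative definite everywhere;
3. on each $L\in\mathcal G_+$, $f(z)\to-\infty$ as $|z|\to\infty$.

We call such an $f$ *regular*. Its maximizer $z_f(L)$ on $L$ is smooth on $\mathcal G_+$, by the implicit function theorem. A finite sum of functions $z_f$ is a *regular aggregate*. On a compact subset of $\mathcal G_+$, large endowments make all consumptions strictly positive. A regular aggregate is therefore, on that set, the excess demand of an ordinary exchange economy with consumption sets $\mathbb R^n_+$.

A *quadratic consumer* has utility $-\frac12(z-b)^TB^{-1}(z-b)$, where $B$ is symmetric and positive definite. The excess demand is

$$
z_{B,b}(A)=b-BA^T(ABA^T)^{-1}Ab, \tag{2.2}
$$

and it is defined on all of $\mathcal G$. Finite sums of these functions are *quadratic aggregates*. They form a vector space, since (2.2) is linear in $b$.

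## 3. Mathematical integration: necessary conditions

The first result requires neither smoothness nor monotonicity, and it allows boundary solutions.

**Theorem 3.1.** *Let $X\subset\mathbb R^n$ be closed and convex, and let $f:X\to\mathbb R$ be continuous and quasi-concave. Suppose that $(\mathcal P)$ has a unique, locally bounded solution $x(A)$ on an open set of matrices of rank $m$. Then $\psi(x(A))$ satisfies $(\Omega)$ for every locally bounded Borel function $\psi$ on $\mathbb R^n$. The same holds for the constraints $Ax\le A\omega+c$.*

*Proof.* See Appendix A.1. □

**Corollary 3.2.** *Let $(x_h)$ be a measurable family of such solutions on a common open set, indexed by a probability space with measure $\sigma$.*

(a) *For every Borel set $E$, the share $\sigma\{h:x_h(A)\in E\}$ satisfies $(\Omega)$.*

(b) *If $\sup_{A\in K}|x_h(A)|$ is integrable for every compact $K$, then $\int x_h\,d\sigma$ satisfies $(\Omega)$.*

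*Locally uniform limits of finite sums of demands, or of excess demands, also satisfy $(\Omega)$.*

*Proof.* Integrate against a test function and use Fubini's theorem. □

**Corollary 3.3.** *Suppose that $r\ge3$. On the dense chart $A=(I,M)$, define*

$$
Z=(-MY,\,Y),\qquad Y=(M_{11}^2M_{22}^3M_{33}^3,0,\dots,0)^T. \tag{3.1}
$$

*On no nonempty open subset of the chart is this Walras field a uniform limit of sums of excess demands of consumers as in Theorem 3.1.*

*Proof.* The first component of $Z$ is $-(M_{11}M_{22}M_{33})^3$. The cube of the leading $3\times3$ minor of $\partial_M$ sends it to the constant $-216$. □

## 4. Mathematical integration: necessary and sufficient conditions

**Theorem 4.1.** *Let $\mathcal U$ be either $\mathcal G$ or a convex domain. For a Walras field $Z$ on $\mathcal U$, the following are equivalent:*

(a) *$Z$ satisfies $(\Omega)$;*

(b) *$Z$ is a locally uniform limit of quadratic aggregates.*

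*If $Z$ is smooth, the limit can be taken in $C^\infty$. If $Z$ is smooth and $\mathcal U$ is a convex domain, a third equivalent condition is:*

(c) *$M\mapsto Z((I,M)g)$ satisfies $(\Omega)$ as a function of the $m\times k$ matrix $M$.*

*If $r\le2$, every Walras field on $\mathcal U$ has properties* (a) *and* (b).

*Proof.* See Appendices A.2 and A.3. □

With a continuum of consumers, the representation on $\mathcal G$ becomes exact.

**Theorem 4.2.** *A smooth Walras field $Z$ on $\mathcal G$ satisfies $(\Omega)$ if and only if*

$$
Z=\int z_{B(h),b(h)}\,d\sigma(h)
$$

*for a probability measure $\sigma$ and measurable $B(h)$, $b(h)$ such that $\int\sup_{\mathcal G}|z_{B(h),b(h)}|\,d\sigma(h)<\infty$.*

*Proof.* See Appendix A.4. □

## 5. Economic integration

Quadratic consumers have satiation points. Regular aggregates form only a cone, so monotonicity and concavity could impose inequalities as well as further equations. Up to closure, they impose neither.

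**Theorem 5.1.** *The following three sets have the same closure in $C(\mathcal G_+,\mathbb R^n)$, for locally uniform convergence:*

(a) *the regular aggregates;*

(b) *the restrictions of quadratic aggregates;*

(c) *the restrictions of Walras fields on $\mathcal G$ that satisfy $(\Omega)$.*

*In particular, this closure is a vector space. Each of its smooth elements is a $C^\infty$ limit of regular aggregates.*

*Proof.* See Appendix A.5. □

We can now state the solution of the inverse problem.

**Theorem 5.2.** *Let $Z$ be a Walras field on a convex domain $\mathcal U\subset\mathcal G_+$. Then $Z$ is a locally uniform limit of regular aggregates if and only if it satisfies $(\Omega)$. When $Z$ is smooth, the limit can be taken in $C^\infty$.*

*Proof.* Necessity follows from Corollary 3.2. For sufficiency, approximate $Z$ by quadratic aggregates using Theorem 4.1. Then approximate these by regular aggregates using Theorem 5.1. □

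## 6. Particular cases: no restriction beyond Walras' law

**Theorem 6.1.** *The following are equivalent:*

(a) *every Walras field on every compact subset of $\mathcal G_+$ is a uniform limit of regular aggregates;*

(b) *$m\le2$ or $n-m\le2$.*

*Proof.* Suppose that $r\le2$. Extend the field continuously to $\mathcal G$ and project its value orthogonally onto $L$. Theorems 4.1 and 5.1 then apply. If $r\ge3$, apply Corollary 3.3 on a closed coordinate ball in $\mathcal G_+$. □

The next result explains why the first-order analysis of [13] found no restriction. The $s$-jet of a field at a point is the collection of its derivatives of orders $0,\dots,s$ there.

**Theorem 6.2.** *Let $Z$ be a smooth Walras field near $L_0\in\mathcal G_+$.*

(a) *If $Z$ satisfies $(\Omega)$, in particular if $r\le2$, then for every $s$ some regular aggregate has the same $s$-jet as $Z$ at $L_0$.*

(b) *In all cases, some regular aggregate has the same $7$-jet as $Z$ at $L_0$.*

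(c) *If $r\ge3$, there is a $Z$ whose $8$-jet at $L_0$ is not that of any regular aggregate.*

*Proof.* The $s$-jets of regular aggregates at $L_0$ form a convex set. By Theorem 5.1, its closure is a finite-dimensional vector space. A convex dense subset of such a space is the whole space. Now (a) follows from Theorem 5.2.

For (b) and (c), make a linear change of coordinates so that $L_0=\ker(I,0)$, and write $Z=(-MY,Y)$. The change of coordinates preserves $(\Omega)$.

Replace $Y$ by its Taylor polynomial of degree seven. The resulting field has degree at most eight in $M$, so it satisfies condition (c) of Theorem 4.1. It therefore satisfies $(\Omega)$. Returning to the original coordinates and applying (a) proves (b).

Finally, the ninth derivatives of $MY$ at $M=0$ depend only on the $8$-jet of $Y$. A smooth Walras field with the same $8$-jet as (3.1) thus violates $(\Omega)$. This proves (c). □

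## 7. Applications

### 7.1. Incomplete markets

Take one good, two dates, $S$ states and $J$ assets. Let $q$ be the vector of asset prices and $R$ the payoff matrix, of rank $J$. The budget plane is the column space of $\binom{-q^T}{R}$, so that $k=J$ and $m=S+1-J$.

Let both prices and payoffs vary. If $J\le2$ or $S\le J+1$, aggregate excess demand is arbitrary up to Walras' law and approximation on compact arbitrage-free sets. In all other cases it satisfies a nontrivial differential identity, whatever the number of investors. The smallest such market has three assets and five states.

### 7.2. Point rationing

In the rationing model of [4, Sect. 9.3], the entry $a^i_j$ is the price of good $j$ in currency $i$. Suppose that each household has fixed allowances and possibly an endowment, and that its demand is as in Theorem 3.1.

By Corollary 3.2, the share of households whose purchases lie in a given Borel set satisfies $(\Omega)$ as a function of the price matrix. This holds for any distribution of preferences, endowments and allowances that does not depend on $A$. It does not matter which constraints bind.

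## 8. Concluding remarks

The number of consumers in Theorem 6.2(a) cannot be bounded independently of $s$ when $r\ge2$ and $n\ge5$. The $s$-jet of $z_f$ is a smooth function of $z_f(L_0)$ and of the $(s+1)$-jet of $f$ there, so one consumer supplies $O(s^n)$ parameters.

On the other hand, in the notation of Appendix A.2, every $Y$ with components in $\bigoplus_{\tau_3=0}\mathcal M_\tau$ gives a solution $(-MY,Y)$, by Pieri's rule. This graded space is isomorphic to the coordinate ring of the matrices of rank at most two, a variety of dimension $2n-4$. The number of consumers needed for all $s$-jets therefore grows at least like $s^{n-4}$.

Two questions are not settled here. The first is the converse of Theorem 3.1 for fixed incomes $c\ne0$. The second, for $r\ge3$, is whether every Walras field that satisfies $(\Omega)$ on the whole of $\mathcal G_+$ belongs to the closure in Theorem 5.1. We have proved sufficiency on convex domains and for fields that extend to solutions on $\mathcal G$.

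## Appendix A. Proofs of main results

### A.1. Proof of Theorem 3.1

**Lemma A.1.** *Let $R$ be a real $m\times n$ matrix of rank at most two, and let $B$ be an $n\times n$ matrix. Then $e^{\mathrm i\operatorname{tr}(R^TA)}\det(ABA^T)$ satisfies $(\Omega)$.*

*Proof.* The $3\times3$ matrix $U^TRW$ is singular. Replacing $U$ by $UO$, with $O\in SO(3)$, does not change $\Omega_{U,W}$. We may therefore assume that the third row of $U^TRW$ vanishes.

Substitute $A+UTW^T$ for $A$, and let $t$ be the third row of $T$. The exponential does not depend on $t$. Changing $t$ changes the matrix by a term of rank at most one, so each $m\times m$ minor is affine in $t$. By the Cauchy–Binet formula, the determinant has degree at most two in $t$.

Every monomial of $\det(\partial_T)^3$ contains three derivatives with respect to $t$. Hence (2.1) vanishes. □

Translating $x$, we assume that $\omega=0$. It suffices to treat smooth $\psi$, because the conclusion is local and is stable under bounded pointwise limits of $\psi$.

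*Step 1: smooth, strongly concave objectives.* Suppose that $X=\mathbb R^n$, that $f$ is smooth, and that $D^2f\le-\delta I$ for some $\delta>0$. Put

$$
\Phi_A(x,\lambda)=(Df(x)-A^T\lambda,\ Ax-c),\qquad B(x)=-D^2f(x)^{-1}.
$$

The equation $\Phi_A=(u,v)$ is the first-order condition for maximizing $f(x)-u\cdot x$ under $Ax=c+v$. It has exactly one solution. The absolute value of the Jacobian of $\Phi_A$ is

$$
J(x,A)=\det B(x)^{-1}\,\det(AB(x)A^T)>0 .
$$

Thus $\Phi_A$ is a diffeomorphism of $\mathbb R^{n+m}$, and $\Phi_A^{-1}(0)=(x(A),\lambda(A))$ is smooth in $A$.

Let $G_\varepsilon$ be a Gaussian approximate identity and let $\chi\in C_c^\infty(\mathbb R^{n+m})$. As in the Kac–Rice formula, consider

$$
I_\varepsilon(A)=\int\chi(x,\lambda)\,G_\varepsilon(\Phi_A(x,\lambda))\,J(x,A)\,dx\,d\lambda
=\int\chi(\Phi_A^{-1}(y))\,G_\varepsilon(y)\,dy .
$$

These functions converge pointwise and boundedly to $\chi(x(A),\lambda(A))$.

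Write $G_\varepsilon$ as a Fourier integral with dual variable $(\xi,\eta)$. The part of the phase that depends on $A$ is

$$
\eta^TAx-\lambda^TA\xi=\operatorname{tr}(R^TA),\qquad R=\eta x^T-\lambda\xi^T .
$$

The matrix $R$ has rank at most two. Lemma A.1 and differentiation under the integral show that $I_\varepsilon$ satisfies $(\Omega)$, and so does its limit.

For $A$ in a relatively compact open set, we can choose $\chi$ equal to $\psi(x)$ at all points $(x(A),\lambda(A))$. This proves the theorem in the present case.

*Step 2: general objectives.* We approximate by concave utilities, in the spirit of [18]. Working locally in $A$, intersect $X$ with a large closed ball, so that $X$ is compact.

For $N\ge1$, put $\varepsilon=2^{-N}$ and

$$
X_j=\Big\{x\in X:\ f(x)\ge\min_Xf+\tfrac jN\big(\max_Xf-\min_Xf\big)\Big\},\qquad 0\le j\le N .
$$

These sets are nonempty, convex and nested. The function $u=\sum_j\varepsilon^j\operatorname{dist}(\cdot,X_j)$ is convex and Lipschitz. By mollification, choose a smooth convex function between $u$ and $u+\varepsilon^{N+1}$. Add $\varepsilon^{N+1}|x|^2$ to it, and call the result $u_N$.

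Let $x_N(A)$ minimize $u_N$ under $Ax=c$. By Step 1, $\psi(x_N(A))$ satisfies $(\Omega)$.

Fix $A$, and let $j$ be the largest index with $x(A)\in X_j$. Then

$$
\varepsilon^j\operatorname{dist}(x_N(A),X_j)\le u_N(x_N(A))\le u_N(x(A))\le C\varepsilon^{j+1},
$$

where $C$ depends only on $X$. Thus $x_N(A)$ is within $C\varepsilon$ of a point of $X$ at which $f\ge f(x(A))-(\max f-\min f)/N$.

The $x_N$ are therefore uniformly bounded, and every limit point of $x_N(A)$ solves $(\mathcal P)$. By uniqueness, $x_N(A)\to x(A)$. Dominated convergence gives $(\Omega)$ for $\psi(x(A))$.

*Step 3: inequalities.* Introduce slack variables, so that the consumption set is $X\times\mathbb R^m_+$ and the matrix is $(A,I)$. The smooth approximations of Step 2 satisfy $(\Omega)$ classically in all entries of the enlarged matrix. They therefore satisfy it in $A$ when the second block is fixed at $I$. The convergence argument is pointwise in $A$ and is unchanged. □

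### A.2. The scalar problem

In this subsection, functions may take complex values. For symmetric positive definite $B$, put

$$
h_B(A)=\log\det(ABA^T)-\log\det(AA^T).
$$

This is a smooth function on $\mathcal G$. Let $\mathcal H$ be the span of the $h_B$. It contains the constants. It is invariant under $GL_n(\mathbb R)$, because $h_B(Ag)=h_{gBg^T}(A)-h_{gg^T}(A)$.

For a partition $\kappa=(\kappa_1\ge\kappa_2\ge\cdots)$, put $|\kappa|=\sum\kappa_j$ and $\Delta_\kappa=\prod_j\Delta_j^{\kappa_j-\kappa_{j+1}}$, where $\Delta_j$ is the leading principal minor of order $j$. Missing parts of a partition are zero. We use the following published results.

**(F1)** [11, Chaps. XI, XII]. Under $S\mapsto gSg^T$, the polynomials on symmetric $d\times d$ matrices are the direct sum of pairwise inequivalent irreducible modules $\mathcal P_\kappa\ni\Delta_\kappa$. Here $\kappa$ has at most $d$ parts. Near $S=0$,

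$$
\det(I-S)^{-s}=\sum_\kappa(s)_\kappa K_\kappa(S),\qquad
(s)_\kappa=\prod_j\prod_{l=0}^{\kappa_j-1}\Big(s-\frac{j-1}2+l\Big),
$$

where $0\ne K_\kappa\in\mathcal P_\kappa$ does not depend on $s$.

**(F2)** [11, Chap. VII]. If $\kappa=(\kappa_1,\kappa_2,\kappa_3)$ and $\kappa_3\ge2$, there is $\gamma_\kappa>0$ such that, for positive definite $3\times3$ matrices $P$,

$$
\Delta_\kappa(P^{-1})=\gamma_\kappa\int_{S>0}e^{-\operatorname{tr}(SP)}\Delta_\kappa(S)\,(\det S)^{-2}\,dS .
$$

**(F3)** [16, 22]. The space $L^2(\mathcal G)$ is the orthogonal sum of pairwise inequivalent irreducible $O(n)$-modules $V_\kappa$ of highest weight $2\kappa$. Here $\kappa$ has at most $r$ parts.

**(F4)** [10]. The polynomials on $m\times k$ matrices are the direct sum of pairwise inequivalent irreducible $GL_m\times GL_k$-modules $\mathcal M_\tau\ni\Delta_\tau$. Here $\tau$ has at most $r$ parts. Each $\mathcal M_\tau$ is also a full isotypic component for $GL_k$. The ideal generated by $\mathcal M_\tau$ is $\bigoplus_{\tau'\supset\tau}\mathcal M_{\tau'}$, where $\tau'\supset\tau$ means that $\tau'_j\ge\tau_j$ for all $j$.

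**(F5)** The Ehrenpreis–Malgrange approximation theorem [14, Sect. 7.6]. On a convex open set, the exponential-polynomial solutions of a linear system with constant coefficients and zero right-hand side span a $C^\infty$-dense subspace of the smooth solutions.

**Lemma A.2.** *If $\kappa\ne0$ and $\kappa_3\le1$, then $\Delta_\kappa(S)$ is a linear combination of the polynomials $\operatorname{tr}((BS)^{|\kappa|})$, with $B$ symmetric and positive definite.*

*Proof.* In $(s)_\kappa$, the factor with $j=1$, $l=0$ vanishes at $s=0$. Another factor vanishes there only if $\kappa_3\ge2$.

Differentiate the expansion in (F1) at $s=0$. The left side becomes $\sum_{p\ge1}\operatorname{tr}(S^p)/p$. Thus $\operatorname{tr}(S^{|\kappa|})$ has a nonzero component in $\mathcal P_\kappa$, and the module it generates contains $\mathcal P_\kappa$. That module is spanned by the polynomials $\operatorname{tr}((g^TgS)^{|\kappa|})$. □

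**Proposition A.3.** *Let $\phi$ be smooth on $\mathcal U$. It belongs to the $C^\infty(\mathcal U)$ closure of $\mathcal H$ in each of the following cases:*

(i) *$\mathcal U=\mathcal G$, and either $\phi$ satisfies $(\Omega)$ or $r\le2$;*

(ii) *$\mathcal U$ is a convex domain with $g=I$, and $M\mapsto\phi(I,M)$ satisfies $(\Omega)$.*

*Proof of* (i). Let $F$ be the $n\times r$ matrix with columns $e_{2j-1}+\mathrm i\,e_{2j}$, so that $F^TF=0$. Put

$$
\Pi=A^T(AA^T)^{-1}A,\qquad \Sigma=F^T\Pi F,\qquad \Psi_\kappa=\Delta_\kappa(\Sigma).
$$

Let $A_*$ have rows $e_1,e_3,\dots,e_{2r-1}$, followed by $e_{2r+1},\dots,e_n$ if $m>r$. Then $\Sigma(A_*)=I$, so $\Psi_\kappa\ne0$.

A Borel subgroup of $SO(n,\mathbb C)$ preserving the isotropic flag of $F$ acts by $\Sigma\mapsto t^T\Sigma t$, with $t$ upper triangular. Hence $\Psi_\kappa$ is a highest weight vector of weight $2\kappa$, and it generates $V_\kappa$.

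*Suppose that $\kappa_3\le1$.* For real symmetric $B$ and small $t$,

$$
h_{I+tB}=\log\det(I+tB\Pi).
$$

Differentiating at $t=0$ shows that $\operatorname{tr}((B\Pi)^p)$ lies in the closure $\overline{\mathcal H}$ for all $p\ge1$. This expression is polynomial in $B$, so the same is true for complex symmetric $B$.

Taking $B=FB'F^T$ gives $\operatorname{tr}((B'\Sigma)^p)\in\overline{\mathcal H}$. Lemma A.2 gives $\Psi_\kappa\in\overline{\mathcal H}$, and therefore $V_\kappa\subset\overline{\mathcal H}$.

*Suppose that $\kappa_3\ge2$.* Let $F'$ consist of the first three columns of $F$, and put $A_T=A_*(I+F'TF'^T)$. Since $F^TF=0$,

$$
A_TF=A_*F=\binom{I_r}{0},\qquad A_TA_T^T=\operatorname{diag}(I_3+T+T^T,\ I_{m-3}).
$$

The function $\Psi_\kappa$ is rational in $A$, so we may evaluate it at these complex matrices. With $\kappa'=(\kappa_1,\kappa_2,\kappa_3)$ and $T$ small, we get

$$
\Psi_\kappa(A_T)=\Delta_{\kappa'}\big((I+T+T^T)^{-1}\big).
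$$

By (F2),

$$
\det(\partial_T)^3\,\Psi_\kappa(A_T)\big|_{T=0}
=(-8)^3\gamma_{\kappa'}\int_{S>0}e^{-\operatorname{tr}S}\Delta_{\kappa'}(S)\det S\,dS\ne0 .
$$

The left side is $\Omega^3_{U,W}\Psi_\kappa(A_*)$ for $U=A_*F'$ and $W=F'$. This quantity is polynomial in $(U,W)$, so it is also nonzero for some real $U,W$. Thus $\Psi_\kappa$ violates $(\Omega)$.

Now expand $\phi$ according to (F3). The expansion converges in $C^\infty$. If $r\le2$, only partitions with $\kappa_3=0$ occur.

If $\phi$ satisfies $(\Omega)$, so does each component, because it is a weighted average of rotations of $\phi$. A nonzero component in $V_\kappa$ then forces all of $V_\kappa$ to satisfy $(\Omega)$, by irreducibility. Hence $\kappa_3\le1$. In both cases $\phi\in\overline{\mathcal H}$.

*Proof of* (ii). The operators in $(\Omega)$ are homogeneous, so the Taylor polynomials of an entire solution are solutions. By (F5), it suffices to treat polynomial solutions.

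Give polynomials the inner product $\langle P,Q\rangle=(\overline P(\partial_M)Q)(0)$. It is invariant under $U(m)\times U(k)$, so the $\mathcal M_\tau$ are mutually orthogonal. Multiplication by a variable is adjoint to the corresponding derivative.

The symbols $\det(U^TMW)^3$ span $\mathcal M_{(3,3,3)}$ if $r\ge3$, and they vanish otherwise. The polynomial solutions are the orthogonal complement of the ideal they generate. By (F4), this complement is

$$
\bigoplus_{\tau_3\le2}\mathcal M_\tau . \tag{A.1}
$$

Let $\mathcal Q$ be the space of polynomials in the closure of $\mathcal H$ in $C^\infty(\mathbb R^{m\times k})$. The substitutions $M\mapsto g_1Mg_2+M_0$, with $g_1,g_2$ invertible, are induced by $GL_n(\mathbb R)$. Hence $\mathcal Q$ is a sum of modules $\mathcal M_\tau$ and is stable under differentiation. Its orthogonal complement, which is the sum of the remaining modules, is therefore an ideal.

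For $B$ positive definite and $t>0$, we have

$$
h_{\operatorname{diag}(I,tB)}(I,M)=\log\det(I+tBM^TM)-\log\det(I+MM^T).
$$

Taking derivatives at $t=0^+$ gives $\operatorname{tr}((BM^TM)^p)\in\mathcal Q$. By Lemma A.2, $\Delta_\kappa(M^TM)\in\mathcal Q$ whenever $\kappa_3\le1$.

If $\kappa$ has at most $r$ parts, this polynomial is nonzero. It is a highest weight vector for $GL_k$ of weight $2\kappa$. Consequently $\mathcal M_{2\kappa}\subset\mathcal Q$.

Finally, let $\tau_3\le2$ and put $\kappa_j=\lceil\tau_j/2\rceil$. Then $\kappa_3\le1$ and $2\kappa\supset\tau$. If $\mathcal M_\tau$ lay in the ideal $\mathcal Q^\perp$, then so would $\mathcal M_{2\kappa}$, by (F4). This is impossible, so $\mathcal Q$ contains (A.1). □

### A.3. Proof of Theorem 4.1

Corollary 3.2 shows that (b) implies (a). For smooth fields on a convex domain, (a) implies (c) by restriction. The class of quadratic aggregates is invariant under $Z\mapsto Z^g$, so we may take $g=I$ in the definition of the domain.

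Suppose first that $Z$ is smooth. Assume (c) if $\mathcal U$ is a convex domain. If $\mathcal U=\mathcal G$, assume (a) or $r\le2$. Note that (c) is automatic when $r\le2$.

For $b\in\mathbb R^n$, define

$$
\Theta_b\phi=-(\partial_A\phi)^TAb .
$$

We have $\xi\cdot\Theta_b\phi(A)=-\frac d{dt}\phi(A(I+tb\xi^T))|_{t=0}$. Thus $\Theta_b$ is a continuous operator from $C^\infty(\mathcal U)$ to $C^\infty(\mathcal U,\mathbb R^n)$.

Differentiate the $i$th equation of $AZ=0$ with respect to $a^i_j$, as in [4, Eq. (2.6)]. This gives

$$
Z^j=-\sum_la^i_l\,\frac{\partial Z^l}{\partial a^i_j}.
$$

Summing over $i$, we obtain

$$
Z=\frac1m\sum_{l=1}^n\Theta_{e_l}Z^l . \tag{A.2}
$$

Since $\partial_A\log\det(ABA^T)=2(ABA^T)^{-1}AB$, formula (2.2) gives

$$
\Theta_bh_B=2\,(z_{B,b}-z_{I,b}). \tag{A.3}
$$

By Proposition A.3, each $Z^l$ is a $C^\infty$ limit of real elements of $\mathcal H$. Equations (A.2) and (A.3) show that $Z$ is a $C^\infty$ limit of quadratic aggregates.

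For continuous $Z$, use the smoothing operator

$$
R_\rho Z=\int\rho(g)\,Z^g\,dg . \tag{A.4}
$$

Here $\rho\ge0$ is smooth, has integral one and has compact support close to the identity of $GL_n(\mathbb R)$.

The group acts transitively on $\mathcal G$. Hence, on a given relatively compact open subset of $\mathcal U$, the field $R_\rho Z$ is smooth. Its $C^s$ norm there is bounded by a constant times the supremum of $|Z|$ on a slightly larger compact set. The operator preserves Walras' law and $(\Omega)$. As the support of $\rho$ shrinks to the identity, $R_\rho Z\to Z$ locally uniformly, and in $C^\infty$ if $Z$ is smooth.

Apply the smooth case to $R_\rho Z$, either on $\mathcal G$ or on an exhaustion of $\mathcal U$ by relatively compact convex domains. This completes the proof. □

### A.4. Proof of Theorem 4.2

The integral representation implies $(\Omega)$ by Corollary 3.2.

For the converse, put $G=GL_n(\mathbb R)$ and $K=O(n)$. Let $\mathcal S(G)$ be the Schwartz algebra of smooth functions on $G$ whose invariant derivatives all decrease rapidly. We use the Casselman–Wallach theorem in the following form [5, Sect. 1]. If $(\pi,E)$ is a smooth admissible Fréchet representation of moderate growth whose $K$-finite vectors form a finitely generated module $V$, then $E$ is the linear span of $\pi(\mathcal S(G))V$.

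Let $G$ act on complexified smooth Walras fields by $\pi(g)Z=Z^{g^{-1}}$. This representation is induced from a finite-dimensional representation of a parabolic subgroup. It is therefore smooth, admissible, of moderate growth and of finite length. The closed invariant subspace $\mathcal N$ of solutions of $(\Omega)$ has the same properties. Moreover,

$$
\pi(g)z_{I,b}=z_{gg^T,\,gb}.
$$

The vectors $z_{I,e_l}$ span a $K$-stable space. Let $V$ be the $(\mathfrak g,K)$-module they generate. By admissibility, the closure of $V$ is $G$-invariant and has $V$ as its space of $K$-finite vectors. This closure contains all quadratic aggregates, so it equals $\mathcal N$ by Theorem 4.1.

Thus $\mathcal N$ is spanned by $\pi(\mathcal S(G))V$. Integration by parts transfers the action of the enveloping algebra to the Schwartz functions. After taking real parts, every real $Z\in\mathcal N$ has the form

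$$
Z=\sum_l\int_G\varphi_l(g)\,z_{gg^T,\,ge_l}\,dg,\qquad \varphi_l\in\mathcal S(G).
$$

These integrals converge absolutely in the supremum norm. Choose a positive probability density $w$ on $G$, and set

$$
d\sigma=w\,dg,\qquad B(g)=gg^T,\qquad b(g)=w(g)^{-1}\sum_l\varphi_l(g)\,ge_l .
$$

Linearity in $b$ gives the required representation. □

### A.5. Proof of Theorem 5.1

Let $\mathcal C$ be the closure of the regular aggregates in $C(\mathcal G_+,\mathbb R^n)$. It is a closed convex cone, since $tz_f=z_{f(\cdot/t)}$ for $t>0$.

Put $f_0(z)=-\sum_je^{-z_j}$. On each $L\in\mathcal G_+$ we have $\min_jz_j\le-\delta|z|$ for some $\delta>0$. A concave function is bounded above by an affine one. Consequently, *if $u$ is smooth, concave and nondecreasing on $\mathbb R^n$, then $u+\varepsilon f_0$ is regular for every $\varepsilon>0$.*

The first lemma rescales an excess demand, as Debreu [9] does for one constraint. Its proof uses Afriat's lower envelope [1].

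**Lemma A.4.** *If $f$ is regular and $\mu\ge0$ is smooth on $\mathbb R^n$, then $\mu(z_f)\,z_f\in\mathcal C$.*

*Proof.* Since $\mathcal C$ is closed, we may assume that $\mu>0$. Fix a compact set $\mathcal K\subset\mathcal G_+$, and put $\Gamma=z_f(\mathcal K)$. For $z\in\Gamma$ we have $Df(z)\cdot z=0$. By Assumption 2.2(2) and compactness, there is $c_0>0$ such that

$$
Df(z)\cdot z'\ge f(z')-f(z)+c_0|z-z'|^2,\qquad z,z'\in\Gamma .
$$

For $N>0$, define

$$
y_z=\mu(z)z,\qquad \ell_z(y)=e^{-Nf(z)}\Big(\frac{Df(z)\cdot y}{\mu(z)}-\frac1N\Big).
$$

Write $\beta=\mu(z')/\mu(z)$ and $d=f(z')-f(z)$. Then

$$
\begin{aligned}
e^{Nf(z)}\big(\ell_z(y_{z'})-\ell_{z'}(y_{z'})\big)
&\ge\beta d+\frac{e^{-Nd}-1}N+\beta c_0|z-z'|^2\\
&\ge-\frac{(\beta-1)^2}N+\beta c_0|z-z'|^2 .
\end{aligned}
$$

The second inequality follows by minimizing over $d$ and using $\log\beta\le\beta-1$.

On $\Gamma\times\Gamma$, the ratio $\beta$ is bounded away from zero, and both $|\beta-1|$ and $|y_z-y_{z'}|$ are $O(|z-z'|)$. For a sufficiently large fixed $N$, there is therefore $c_1>0$ such that

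$$
\ell_z(y_{z'})-\ell_{z'}(y_{z'})\ge c_1|y_z-y_{z'}|^2 . \tag{A.5}
$$

Decrease $c_1$ until it is smaller than every partial derivative of every $\ell_z$. Let $\theta(y)=\sqrt{1+|y|^2}-1$, and define

$$
u(y)=\min_{z\in\Gamma}\big[\ell_z(y)-c_1\theta(y-y_z)\big].
$$

The function $\theta$ is convex, with $|D\theta|<1$ and $\theta(y)\le|y|^2$. Hence $u$ is concave, nondecreasing and Lipschitz. By (A.5), $u(y_z)=\ell_z(y_z)$.

If $L\in\mathcal K$ and $z=z_f(L)$, then $\ell_z$ is constant on $L$. It follows that

$$
u(y)\le u(y_z)-c_1\theta(y-y_z),\qquad y\in L . \tag{A.6}
$$

Let $u_\varepsilon$ be a mollification of $u$ with $|u_\varepsilon-u|\le\varepsilon$. The utility $u_\varepsilon+\varepsilon f_0$ is regular. Let $y$ be its maximizer on $L$. Since $f_0\le0$,

$$
u(y)+\varepsilon\ge u(y_z)-\varepsilon+\varepsilon f_0(y_z).
$$

By (A.6), $\theta(y-y_z)=O(\varepsilon)$ uniformly on $\mathcal K$. This proves the lemma. □

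**Lemma A.5.** *The cone $\mathcal C$ is a vector space.*

*Proof.* Let $\nu$ be an $\mathbb R^n$-valued measure with compact support $\mathcal K\subset\mathcal G_+$, and suppose that $\langle\nu,Z\rangle\ge0$ on $\mathcal C$. By the Hahn–Banach theorem, it suffices to show that $\langle\nu,z_f\rangle=0$ for every regular $f$.

Each translate $f(\omega+\cdot)$ is regular, because the nonempty upper level sets of a concave function have a common recession cone. Let $x=x(L,\omega)$ be the maximizer of $f$ on $\omega+L$. It is smooth in $(L,\omega)$.

Choose an even function $\alpha\in C_c^\infty(\mathbb R^n)$, with $\alpha\ge0$ and $\alpha=1$ on $z_f(\mathcal K)$. Put

$$
Y_\omega(L)=\alpha(x)\,\alpha(x-\omega)\,(x-\omega).
$$

Apply Lemma A.4 to $f(\omega+\cdot)$ with $\mu(z)=\alpha(\omega+z)\alpha(z)$. This gives $Y_\omega\in\mathcal C$. Also, $Y_\omega=0$ for $\omega$ outside a fixed compact set.

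Fix $L$. As $\omega$ ranges over a coset of $L$, the point $x$ is constant and belongs to that coset. On this coset, $Y_\omega(L)$ is an odd function of $x-\omega\in L$. Fubini's theorem therefore gives

$$
\int_{\mathbb R^n}Y_\omega(L)\,d\omega=0 .
$$

The continuous nonnegative function $\omega\mapsto\langle\nu,Y_\omega\rangle$ thus has integral zero, and it vanishes identically. Since $Y_0=z_f$ on $\mathcal K$, the lemma follows. □

**Lemma A.6.** *Every $z_{B,b}$ belongs to $\mathcal C$.*

*Proof.* By Lemma A.5 and the Hahn–Banach theorem, it suffices to show that a measure $\nu$ with compact support $\mathcal K\subset\mathcal G_+$ that annihilates $\mathcal C$ also annihilates $z_{B,b}$.

Let $q$ be the corresponding quadratic utility, and put $f_t=(1-t)f_0+tq$ for $0\le t\le1$. Each $f_t$ has negative definite Hessian and has a unique maximizer $z_t(L)$ on every $L\in\mathcal G_+$.

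By the analytic implicit function theorem, $z_t(L)$ is real analytic in $(t,L)$, including at $t=0$ and $t=1$. Compactness of $\mathcal K$ then makes $t\mapsto\langle\nu,z_t\rangle$ real analytic on $[0,1]$.

Choose $\chi\in C_c^\infty(\mathbb R^n)$ equal to one near the compact set $\{z_t(L):0\le t\le1,\ L\in\mathcal K\}$. For small $t$, the utility $(1-t)f_0+t\chi q$ is regular. For $L\in\mathcal K$, the point $z_t(L)$ is a critical point of this utility on $L$, and hence its maximizer.

Thus $\langle\nu,z_t\rangle=0$ for small $t$. By analyticity, it also vanishes at $t=1$. □

We now complete the proof of Theorem 5.1. The sets (b) and (c) have the same closure by Theorem 4.1, and Lemma A.6 places this closure inside $\mathcal C$.

Conversely, let $f$ be regular. The excess demand of the utility $f-\varepsilon|z|^2$ is a Walras field on all of $\mathcal G$, and it satisfies $(\Omega)$ by Theorem 3.1. By the implicit function theorem, it converges to $z_f$ on compact subsets of $\mathcal G_+$ as $\varepsilon\to0$. The three closures therefore coincide.

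It remains to obtain smooth convergence. Let $Z\in\mathcal C$ be smooth, and fix a compact set $\mathcal K\subset\mathcal G_+$ and an order $s$. In (A.4), choose $\rho$ supported on matrices with *positive entries*. Such matrices exist arbitrarily close to the identity, so $R_\rho Z$ can be made arbitrarily close to $Z$ in $C^s$ on $\mathcal K$.

If regular aggregates $Z_j$ converge locally uniformly to $Z$, then $R_\rho Z_j\to R_\rho Z$ in $C^s$ on $\mathcal K$. Using Riemann sums, each $R_\rho Z_j$ is a $C^s$ limit of positive combinations of fields $(z_f)^g$, with $f$ regular and $g$ in the support of $\rho$.

Near $\mathcal K$, the field $(z_f)^g$ is the excess demand of $f\circ g$. This utility is increasing, because $g$ has positive entries, and it has negative definite Hessian. By the implicit function theorem, $(z_f)^g$ is the $C^s$ limit on $\mathcal K$ of the excess demands of the regular utilities $f\circ g+\varepsilon f_0$.

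Hence $Z$ is a $C^s$ limit of regular aggregates on $\mathcal K$. A diagonal argument over $\mathcal K$ and $s$ finishes the proof. □
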